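\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[Nested square roots and two-choice closed networks]{Nested square roots and the equilibrium of two-choice closed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fricker and Servel studied a closed network made of one infinite-server queue and finitely many clusters of finite-capacity queues, in which customers join the shorter of two queues drawn in a cluster. They showed that its mean-field limit has a unique equilibrium point, determined by a scalar equation. This paper gives a short algebraic proof. The coordinates of the equilibrium are ratios of nested square roots, and their monotonicity in the load, previously obtained by coupling, follows from one identity. The case where only a fraction of the customers choose and the concentration of the invariant measures are also proved. For two clusters where all customers choose, the two performance plateaux are recovered, the second with two necessary corrections.
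\end{abstract}

\maketitle

\section{Introduction}

{\bf Closed networks.} The stationary law of a closed Jackson network has a product form. This structure is in general lost when customers compare queue lengths before joining a queue, and large networks of this kind are studied through their limits.

{\bf Mean-field techniques.} When the number of queues grows, the proportions of queues of each length follow an ODE. Two questions then decide whether the ODE describes the steady state. Is its equilibrium point unique? Do the invariant measures of the finite networks concentrate there?

{\bf Motivation.} In a bike-sharing system, an empty station turns away those who want a bike and a full one turns away those who bring one back. An operator can reduce both risks by directing riders to the emptier of two stations. Fricker and Gast \cite{FG} analyzed this rule for identical stations, and Fricker and Servel \cite{FS} for stations of several types.

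{\bf A model.} In \cite{FS}, the bikes are the customers, each station is a one-server queue with finite capacity, and the bikes on the road form an infinite-server queue. Stations with equal parameters form a cluster. The two stations compared by a rider belong to the same cluster.

{\bf The results.} The central result of \cite{FS} is its Proposition~2: the ODE has exactly one equilibrium point, at which cluster $i$ behaves as an open two-choice system with load $\rho r_i$. Here $r_i$ is explicit and $\rho$ is the unique root of a scalar equation. All the performance results of \cite{FS} rest on this description.

The difficulty is to show that the equilibrium $(v_k)$ of the open system with capacity $K$ increases with its load $\rho$. In \cite{FS}, existence and uniqueness of $(v_k)$ are quoted from \cite{FG}. For lack of a formula, monotonicity is proved by coupling two finite systems, with recolored customers and six cases for an arrival, and then letting the size and the time tend to infinity.

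The observation made here is that the load disappears from the recurrence when the unknowns are $\rho v_k$. Read from $k=K$ down to $k=0$, these numbers are
\[
\sqrt z,\qquad \sqrt{z+\sqrt z},\qquad \sqrt{z+\sqrt{z+\sqrt z}},\qquad\dots
\]
for some $z>0$, and the last of them is $\rho$. Existence, uniqueness and continuity can be read off this formula, and a one-line induction shows that the ratio of each term to the next increases with $z$. The whole proof is Section~\ref{sec:unique}. It uses no stochastic process, no trajectory of the ODE and no earlier result on the model.

The companion results of \cite{FS} are then proved from scratch. None of them is needed for Section~\ref{sec:unique}.
\begin{itemize}
\item The invariant measures concentrate at the equilibrium point (Proposition~\ref{prop:inv}). This is stated without proof in \cite[Proposition~3]{FS}.
\item Uniqueness and concentration persist when only a fraction of the customers choose (Proposition~\ref{prop:beta}, which contains \cite[Proposition~5]{FS}).
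\item For two clusters where everybody chooses, the proportion of empty or full queues has two plateaux (Propositions~\ref{prop:first} and~\ref{prop:second}). The first statement implies \cite[Proposition~6]{FS}. The second is \cite[Proposition~7]{FS} with two terms corrected; the printed bounds are shown to fail for some parameters.
\end{itemize}

{\bf Related works.} The two-choice equations with infinite capacity go back to Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and to Mitzenmacher \cite{Mi}. For finite capacity, their reduction to a first-order recurrence is due to \cite{FG}, and it is the starting point of Lemma~\ref{lem:roots}. What is added is the rescaled backward solution and the identity for its ratios.

Monotonicity in the load can be approached by other known routes: the usual monotone coupling of supermarket models (see for instance \cite{MMV}), or the comparison of solutions of a monotone ODE (as in \cite{VDK,VH}). Both compare trajectories, so both need a further argument about long-time behavior to reach the equilibrium. The proof below avoids that step. Lemma~\ref{lem:beta} combines two standard devices, shooting and a discrete maximum principle.

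Without choice, convergence to equilibrium is obtained in \cite{FGM} from a Lyapunov function. With two choices, the question is left open in \cite{FG}. The proof given here uses the known fact that monotone systems which conserve mass do not expand the $\ell^1$ distance (see \cite{CLS}), together with Doeblin's argument. The idea of deducing stationary error bounds from the stability of the limit appears in \cite{Y}. The estimates of Section~\ref{sec:perf} are those of \cite{FG,FS}, and their proofs mostly condense the computations found there.

{\bf Outline of the paper.} Section~\ref{sec:model} fixes the notation. Section~\ref{sec:conv} contains the main proof and its extensions. Section~\ref{sec:perf} derives the plateaux and Section~\ref{sec:concl} concludes. The proofs of concentration and of the one-cluster estimates are in the Appendix.

\section{Model Description}\label{sec:model}

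The network has $M$ customers, one infinite-server queue, and $N$ one-server queues split into $C\geq1$ clusters. Cluster $i$ has $N_i$ queues, each with finite capacity $K_i\geq1$ and exponential services of rate $\lambda_i$. A customer served there moves to the infinite-server queue. Each customer of that queue makes attempts to leave it at rate $\mu$. An attempt consists in selecting cluster $i$ with probability $\gamma_i$, drawing two of its queues uniformly and independently, and joining the shorter one, with random tie-breaking. The attempt fails if both are full.

As $N\to\infty$, it is assumed that $N_i/N\to\alpha_i$ and $M/N\to s$. The constants $\lambda_i,\mu,\gamma_i,\alpha_i$ and $s$ are positive. Put
\[
\mathcal V_K=\{v:\ 1=v_0\geq v_1\geq\dots\geq v_K\geq v_{K+1}=0\},\qquad
\mathcal U=\prod_{i=1}^C\mathcal V_{K_i}.
\]
Let $U^N_{i,k}(t)$ be the fraction of the queues of cluster $i$ holding at least $k$ customers at time $t$. Then $(U^N(t))$ is an irreducible Markov process on a finite subset of $\mathcal U$. In state $u$, for $1\leq k\leq K_i$, the coordinate $u_{i,k}$ jumps by
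\begin{equation}\label{eq:rates}
\begin{cases}
-1/N_i&\text{at rate }\lambda_iN_i(u_{i,k}-u_{i,k+1}),\\
+1/N_i&\text{at rate }\mu\gamma_i\bigl(M-\sum_{c}N_c\sum_{l\geq1}u_{c,l}\bigr)(u_{i,k-1}^2-u_{i,k}^2).
\end{cases}
\end{equation}

\section{Convergence Results}\label{sec:conv}

\subsection{The dynamical system}
Let $y(u)=s-\sum_c\alpha_c\sum_{l\geq1}u_{c,l}$ denote the scaled content of the infinite-server queue. The mean-field ODE associated with \eqref{eq:rates} is
\begin{equation}\label{eq:ode}
\dot u_{i,k}=-\lambda_i(u_{i,k}-u_{i,k+1})+\frac{\mu\gamma_i}{\alpha_i}\,y(u)\,(u_{i,k-1}^2-u_{i,k}^2),\qquad 1\leq k\leq K_i .
\end{equation}
Convergence of $(U^N(t))$ to its solution on bounded time intervals is classical \cite{Ku} and will not be used. As in \cite{FS}, set
\[
R_i=\frac{\mu\gamma_i}{\lambda_i\alpha_i},\qquad \Lambda=\frac1{\max_jR_j},\qquad r_i=\Lambda R_i .
\]
The equilibrium equation of the open two-choice system with capacity $K$ and load $\rho$ is
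\begin{equation}\label{eq:open}
v_k-v_{k+1}=\rho\,(v_{k-1}^2-v_k^2),\qquad 1\leq k\leq K .
\end{equation}
Thus $u\in\mathcal U$ is an equilibrium point of \eqref{eq:ode} if and only if each $u_i$ solves \eqref{eq:open} with capacity $K_i$ and load $r_i\,y(u)/\Lambda$.

\subsection{A unique equilibrium point}\label{sec:unique}
For $z\geq0$, define the nested square roots
\[
a_0(z)=0,\qquad a_{n+1}(z)=\sqrt{z+a_n(z)} .
\]
By induction, $a_n$ is a continuous increasing bijection of $[0,\infty)$ for $n\geq1$, and $a_n(z)<a_{n+1}(z)$ for $z>0$ and $n\geq 0$.

\begin{lemma}\label{lem:roots}
For $\rho>0$, equation \eqref{eq:open} has exactly one solution $\nu_{\rho,K}$ in $\mathcal V_K$, namely
\begin{equation}\label{eq:formula}
\nu_{\rho,K}(k)=\frac{a_{K+1-k}(z)}{a_{K+1}(z)},\qquad\text{where } a_{K+1}(z)=\rho .
\end{equation}
For $1\leq k\leq K$, the function $\rho\mapsto\nu_{\rho,K}(k)$ is continuous and strictly increasing.
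\end{lemma}

\begin{proof}
Equation \eqref{eq:open} says that $(\rho v_k)^2-\rho v_{k+1}$ takes the same value $z$ for all $0\leq k\leq K$. Since $v_{K+1}=0$ and $v\geq0$, this is equivalent to $z\geq0$ and $\rho v_k=a_{K+1-k}(z)$ for all $k$. The condition $v_0=1$ then reads $a_{K+1}(z)=\rho$, which determines $z>0$ as a continuous increasing function of $\rho$. This proves existence, uniqueness, \eqref{eq:formula} and continuity.

Let $q_n=a_n/a_{n+1}\in[0,1)$. For $n\geq1$, dividing $a_{n+1}^2-a_n^2=a_n-a_{n-1}$ by $a_n^2$ gives
\begin{equation}\label{eq:ratio}
\frac1{q_n^2}=1+\frac{1-q_{n-1}}{a_n}.
\end{equation}
If $q_{n-1}$ is nondecreasing in $z$, the right-hand side is strictly decreasing. As $q_0=0$, all $q_n$ with $n\geq1$ are therefore strictly increasing, and so is $\nu_{\rho,K}(k)=q_Kq_{K-1}\cdots q_{K+1-k}$.
\end{proof}

\begin{proposition}\label{prop:main}
The ODE \eqref{eq:ode} has exactly one equilibrium point $\bar u$ in $\mathcal U$. It is given by $\bar u_{i,k}=\nu_{\rho r_i,K_i}(k)$, where $\rho$ is the unique positive solution of
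\begin{equation}\label{eq:s}
s=\sigma(\rho),\qquad \sigma(\rho):=\Lambda\rho+\sum_{c=1}^C\alpha_c\sum_{k=1}^{K_c}\nu_{\rho r_c,K_c}(k).
\end{equation}
\end{proposition}

\begin{proof}
Summing \eqref{eq:open} over $k$ gives $v_1=\rho(1-v_K^2)\leq\max(\rho,0)$ for any real load $\rho$ and any solution $v\in\mathcal V_K$. Hence $y(u)>0$ at an equilibrium point: otherwise all $u_{i,k}$ with $k\geq1$ would vanish, and $y(u)$ would equal $s>0$.

By Lemma~\ref{lem:roots}, the equilibrium points are thus the vectors $u=(\nu_{\rho r_i,K_i})_i$ with $\rho>0$ and $y(u)=\Lambda\rho$, which is \eqref{eq:s}. By the same lemma, $\sigma$ is continuous and strictly increasing. It tends to $0$ at $0$ because $\nu_{\rho,K}(1)\leq\rho$, and to infinity at infinity. So it takes the value $s$ exactly once.
\end{proof}

\subsection{Convergence of the invariant measures}
Let $U^N(\infty)$ have the invariant law of $(U^N(t))$, and let $\|\cdot\|$ be the $\ell^1$ norm. Denote by $\bar u^N$ the equilibrium point obtained when $\alpha_i$ and $s$ are replaced by $N_i/N$ and $M/N$.

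\begin{proposition}\label{prop:inv}
As $N\to\infty$, $\mathbb E\|U^N(\infty)-\bar u^N\|=O(N^{-1/2})$ and $\bar u^N\to\bar u$. In particular, the invariant measures converge weakly to the Dirac mass at $\bar u$.
\end{proposition}

See Section~\ref{app:inv} for the proof.

\subsection{Generalization to the case of incentives}
Suppose that an attempt directed to cluster $i$ draws two queues with probability $\beta_i\in[0,1]$, and a single queue otherwise. In \eqref{eq:rates} and \eqref{eq:ode}, each square $x^2$ is then replaced by $f_{\beta_i}(x)$, where $f_\beta(x)=\beta x^2+(1-\beta)x$. Writing $f=f_\beta$, equation \eqref{eq:open} becomes
\begin{equation}\label{eq:openbeta}
v_k-v_{k+1}=\rho\,\bigl(f(v_{k-1})-f(v_k)\bigr),\qquad1\leq k\leq K .
\end{equation}
Formula \eqref{eq:formula} no longer applies, but two solutions can be compared directly.

\begin{lemma}\label{lem:beta}
For $\rho>0$, equation \eqref{eq:openbeta} has exactly one solution $\nu^\beta_{\rho,K}$ in $\mathcal V_K$. Its coordinates are continuous and nondecreasing in $\rho$.
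\end{lemma}

\begin{proof}
The function $f$ is an increasing bijection of $[0,\infty)$. Starting from $v_{K+1}=0$ and $v_K=b\geq0$, equation \eqref{eq:openbeta} determines $v_{K-1}\leq\dots\leq v_0$ successively, as continuous functions of $b$ that are at least $b$. Since $v_0=0$ for $b=0$ and $v_0\geq1$ for $b=1$, some $b$ gives a solution in $\mathcal V_K$.

Let $v,v'\in\mathcal V_K$ be solutions for loads $\rho\leq\rho'$. If $v\leq v'$ fails, take a maximal interval $\{j,\dots,l\}\subset\{1,\dots,K\}$ on which $v_k>v'_k$. Then $v_{j-1}\leq v'_{j-1}$ and $v_{l+1}\leq v'_{l+1}$. Summing \eqref{eq:openbeta} over this interval gives the contradiction
\begin{align*}
v_j-v_{l+1}=\rho\bigl(f(v_{j-1})-f(v_l)\bigr)&\leq\rho'\bigl(f(v'_{j-1})-f(v'_l)\bigr)\\
&=v'_j-v'_{l+1}<v_j-v_{l+1}.
\end{align*}
This proves monotonicity and, for $\rho=\rho'$, uniqueness. Continuity follows because $\mathcal V_K$ is compact and a limit of solutions is a solution.
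\end{proof}

\begin{proposition}\label{prop:beta}
For all $\beta_1,\dots,\beta_C\in[0,1]$, Propositions~\ref{prop:main} and~\ref{prop:inv} hold with $\nu^{\beta_i}_{\rho r_i,K_i}$ in place of $\nu_{\rho r_i,K_i}$.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:main} applies with Lemma~\ref{lem:beta} and $v_1=\rho(1-f(v_K))$. The term $\Lambda\rho$ keeps $\sigma$ strictly increasing. The proof in Section~\ref{app:inv} is written for arbitrary $\beta_i$.
\end{proof}

\section{Performance Analysis}\label{sec:perf}

In this section all customers choose, that is, $\beta_i=1$ for all $i$.

\begin{definition}
A queue is \emph{problematic} if it is empty or full. For the open system, the proportion of problematic queues and the mean queue length are
\[
P(\rho,K)=1-\nu_{\rho,K}(1)+\nu_{\rho,K}(K),\qquad m(\rho,K)=\sum_{k=1}^K\nu_{\rho,K}(k).
\]
For the network, put $\bar P=\sum_i\alpha_iP(\rho r_i,K_i)$, where $\sigma(\rho)=s$.
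\end{definition}

By Proposition~\ref{prop:inv}, $\bar P$ is the limit of the stationary proportion of problematic queues.

\subsection{Preliminary results on the homogeneous case}
Let $S(\rho,K)=\sum_{k=1}^K\rho^{2^k-1}$ and, for $\rho>1$,
\[
\zeta(\rho,K)=\frac1\rho\sum_{n=1}^Ka_n(\rho^2-\rho),\qquad
\eta(\rho,K)=\frac{(2\rho)^{-K}+K^22^{-K}}{2\rho-1}.
\]
The functions $S$ and $\zeta$ coincide with those of \cite{FS}, while $\eta$ is smaller than its counterpart there.

\begin{lemma}\label{lem:est}
Write $P$, $m$ and $S$ for the values at $(\rho,K)$.
\begin{enumerate}[label=$(\roman*)$]
\item If $0<\rho\leq1$, then
\[
0\leq P-(1-\rho)\leq2\rho^{2^K-1},\qquad 0\leq S-m\leq2^{K+1}\rho^{2^{K+1}-1}.
\]
\item If $1-2^{-K/2}\leq\rho\leq1$, then $P\leq3\sqrt K\,2^{-K/2}$. Moreover,
\[
m(1-2^{-K/2},K)\leq K/2,\qquad m(1,K)\geq K-\log_2K-3 .
\]
\item If $\rho>1$, then $\zeta(\rho,K)\leq m\leq K-1/(2\rho-1)+\eta(\rho,K)$ and
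\[
0\leq P-\sqrt{1-1/\rho}\leq K2^{-K}\Bigl(1+\frac1{2\sqrt{\rho(\rho-1)}}\Bigr).
\]
\end{enumerate}
\end{lemma}

See Section~\ref{app:est} for the proof. For the rest of this section, $C=2$ and $r_1\leq r_2=1$, so that
\[
\sigma(\rho)=\Lambda\rho+\alpha_1m(\rho r_1,K_1)+\alpha_2m(\rho,K_2).
\]

\subsection{The first plateau}

\begin{proposition}\label{prop:first}
If
\begin{align*}
s&\geq\Lambda+\alpha_1S(r_1,K_1)+\alpha_2K_2/2,\\
s&\leq\Lambda+\alpha_1\bigl(S(r_1,K_1)-2^{K_1+1}r_1^{2^{K_1+1}-1}\bigr)+\alpha_2(K_2-\log_2K_2-3),
\end{align*}
then
\[
0\leq\bar P-\alpha_1(1-r_1)\leq\alpha_1\bigl(r_12^{-K_2/2}+2r_1^{2^{K_1}-1}\bigr)+3\alpha_2\sqrt{K_2}\,2^{-K_2/2}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:est}$(i)$ and $(ii)$, the assumptions imply $\sigma(1-2^{-K_2/2})\leq s\leq\sigma(1)$. Hence $1-2^{-K_2/2}\leq\rho\leq1$. Now bound $P(\rho r_1,K_1)$ by $(i)$ and $P(\rho,K_2)$ by $(ii)$.
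\end{proof}

\subsection{The second plateau}

\begin{proposition}\label{prop:second}
Assume that $\rho_1:=(1-2^{-K_1/2})/r_1>1$. If
\begin{align*}
s&\geq\Lambda\rho_1+\alpha_1K_1/2+\alpha_2\bigl(K_2-1/(2\rho_1-1)+\eta(\rho_1,K_2)\bigr),\\
s&\leq\Lambda/r_1+\alpha_1(K_1-\log_2K_1-3)+\alpha_2\zeta(1/r_1,K_2),
\end{align*}
then
\begin{multline*}
\alpha_2\sqrt{1-1/\rho_1}\leq\bar P\leq\alpha_2\sqrt{1-r_1}+3\alpha_1\sqrt{K_1}\,2^{-K_1/2}\\
+\alpha_2K_22^{-K_2}\Bigl(1+\frac1{2\sqrt{\rho_1(\rho_1-1)}}\Bigr).
\end{multline*}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:est}$(ii)$ and $(iii)$, $\sigma(\rho_1)\leq s\leq\sigma(1/r_1)$. Hence $\rho_1\leq\rho\leq1/r_1$. Now bound $P(\rho r_1,K_1)$ by $(ii)$ and $P(\rho,K_2)$ by $(iii)$.
\end{proof}

{\bf Remark.} This range of $s$ contains that of \cite[Proposition~7]{FS}, which is nonempty as soon as $\Lambda$ is large. Two terms of that statement have had to be changed. Its lower bound is $\alpha_2(1-r_1+r_12^{-K_1/2})^{1/2}$, which exceeds the upper bound just proved when $K_1$ and $r_1$ are fixed, $\alpha_1$ is small and $K_2$ is large. Its upper bound has $K_12^{-K_1}$ in place of $K_22^{-K_2}$. It therefore tends to $\alpha_2\sqrt{1-r_1}$ as $K_1\to\infty$, whereas $\bar P\geq\alpha_2$ if $K_2=1$. The height $\alpha_2\sqrt{1-r_1}$ of the plateau, when both capacities are large, is unaffected.

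\section{Conclusion}\label{sec:concl}

The open two-choice system with finite capacity becomes explicit when it is parametrized by $z$ instead of by its load. Identity \eqref{eq:ratio} then replaces the coupling, and the equilibrium of the closed network follows from the intermediate value theorem. When only some customers choose, uniqueness and concentration still hold, but the shape of the performance curve has not been studied here.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:inv}}\label{app:inv}
Let the $\beta_i\in[0,1]$ be arbitrary. Every limit point of $(\bar u^N)$ in the compact set $\mathcal U$ is an equilibrium point for the limiting parameters, so $\bar u^N\to\bar u$ by uniqueness. From now on, $\alpha_i$, $s$ and $\bar u$ stand for $N_i/N$, $M/N$ and $\bar u^N$. Then $0\leq y(u)\leq s$ in every state $u$ of the process.

\emph{The drift.} Let $I=\{0\}\cup\{(i,k):1\leq i\leq C,\ 1\leq k\leq K_i\}$. Define a row vector $d=d(u)$ indexed by $I$ by
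\[
d_0=y(u)-y(\bar u),\qquad d_{i,k}=\alpha_i(u_{i,k}-\bar u_{i,k}).
\]
Its coordinates sum to $0$. By \eqref{eq:rates}, the drift of $d_{i,k}$ is $\alpha_i$ times the right-hand side of \eqref{eq:ode}, with $f_{\beta_i}$ in place of the square. Subtracting its value at $\bar u$, which is $0$, puts it in the form
\[
\lambda_i(d_{i,k+1}-d_{i,k})+g_{i,k-1}d_{i,k-1}-g_{i,k}d_{i,k}+h_{i,k}d_0,
\]
where $d_{i,0}=d_{i,K_i+1}=0$ and
\begin{align*}
g_{i,k}&=\frac{\mu\gamma_i}{\alpha_i}\,y(u)\bigl(\beta_i(u_{i,k}+\bar u_{i,k})+1-\beta_i\bigr)\geq0,\\
h_{i,k}&=\mu\gamma_i\bigl(f_{\beta_i}(\bar u_{i,k-1})-f_{\beta_i}(\bar u_{i,k})\bigr)\geq0 .
\end{align*}
Let $Q(u)$ be the generator of the following chain on $I$. From $(i,k)$ it jumps down to $(i,k-1)$ at rate $\lambda_i$ and up to $(i,k+1)$ at rate $g_{i,k}$, where a jump to $(i,0)$ or $(i,K_i+1)$ lands at $0$. From $0$ it jumps to $(i,k)$ at rate $h_{i,k}$. The drift of $d$ is the product $d\,Q(u)$. Indeed, the coordinates $(i,k)$ agree, and both vectors sum to $0$. The total jump rates of $Q(u)$ are bounded by a constant $B$ independent of $u$ and $N$.

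\emph{Variation of constants.} Take $(U^N(t))$ stationary, and put $D(t)=d(U^N(t))$ and $Q_t=Q(U^N(t))$. Then
\[
Z(t)=D(t)-D(0)-\int_0^tD(\tau)Q_\tau\,\mathrm d\tau
\]
is a martingale. Its coordinates make jumps of size $1/N$ at rate $O(N)$, so their variances on $[0,1]$ are $O(1/N)$ and $\sup_{t\leq1}\mathbb E\|Z(t)\|=O(N^{-1/2})$.

Fix a sample path. Let $\Pi_t$ be the transition matrix from time $t$ to time $1$ of the chain on $I$ with the piecewise constant generators $(Q_\tau)$, so that $\dot\Pi_t=-Q_t\Pi_t$. The continuous function $(D(t)-Z(t))\Pi_t$ has derivative $Z(t)Q_t\Pi_t$ outside finitely many points. Hence
\begin{equation}\label{eq:voc}
D(1)=D(0)\Pi_0+Z(1)+\int_0^1Z(t)Q_t\Pi_t\,\mathrm dt .
\end{equation}

\emph{Contraction.} Started at $(i,k)$, the chain makes $k$ downward jumps and no other jump during $[0,1]$ with probability at least $e^{-B}\lambda_i^k/k!$. Started at $0$, it stays there with probability at least $e^{-B}$. So all entries in column $0$ of $\Pi_0$ are at least some $\delta>0$ that depends neither on the path nor on $N$. Subtracting $\delta$ from this column leaves a nonnegative matrix with row sums $1-\delta$. It does not change $D(0)\Pi_0$, because $D(0)$ sums to $0$. Therefore \eqref{eq:voc} gives
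\[
\|D(1)\|\leq(1-\delta)\|D(0)\|+\|Z(1)\|+2B\int_0^1\|Z(t)\|\,\mathrm dt .
\]
Since $D(1)$ and $D(0)$ have the same law, taking expectations yields $\delta\,\mathbb E\|D(0)\|=O(N^{-1/2})$. The $\alpha_i$ are bounded away from $0$, and the result follows. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
Let $v=\nu_{\rho,K}$ and $b=v_K$. In the proof of Lemma~\ref{lem:roots}, $z=(\rho b)^2$, so
\begin{equation}\label{eq:rec}
v_{k+1}=\rho(v_k^2-b^2)\quad(0\leq k\leq K),\qquad P=1-\rho+\rho b^2+b .
\end{equation}

$(i)$ Put $e_k=\rho^{2^k-1}-v_k$. Then $e_0=0$ and $e_{k+1}=\rho(\rho^{2^k-1}+v_k)e_k+\rho b^2$. By induction,
\begin{equation}\label{eq:e}
0\leq e_k\leq(2^k-1)\rho b^2 .
\end{equation}
In particular $b\leq\rho^{2^K-1}$. The bounds on $P$ now follow from \eqref{eq:rec}, and those on $S-m$ by summing \eqref{eq:e}.

$(ii)$ First let $\rho=1$. Then $v_1=1-b^2$ and $v_{k+1}\leq v_k^2$, so $b^2\leq(1-b^2)^{2^K}\leq\exp(-2^Kb^2)$. As $e^{-K}<K2^{-K}$, this rules out $b^2>K2^{-K}$. Thus
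\begin{equation}\label{eq:one}
1-\nu_{1,K}(1)=\nu_{1,K}(K)^2\leq K2^{-K}.
\end{equation}
With \eqref{eq:e} and $e_k\leq1$, it follows that
\[
K-m(1,K)=\sum_{k=1}^Ke_k\leq\sum_{j\geq0}\min(1,K2^{-j})\leq\lceil\log_2K\rceil+2\leq\log_2K+3 .
\]
For $1-2^{-K/2}\leq\rho\leq1$, Lemma~\ref{lem:roots} and \eqref{eq:one} give $b\leq\sqrt K\,2^{-K/2}$, so $P\leq1-\rho+2b\leq3\sqrt K\,2^{-K/2}$. Finally, the sum of $1/n$ over $2^{k-1}\leq n<2^k$ is at least $\ln2$. Hence, for $\rho<1$,
\[
m\leq S\leq\frac1{\ln2}\sum_{n\geq1}\frac{\rho^n}n=-\log_2(1-\rho),
\]
and the last expression equals $K/2$ at $\rho=1-2^{-K/2}$.

$(iii)$ Let $p=1-v_1$. By Lemma~\ref{lem:roots} and \eqref{eq:one}, $0\leq p\leq K2^{-K}$. By \eqref{eq:rec} with $k=0$, $b^2=1-1/\rho+p/\rho$. Since $P=p+b$, the bounds on $P$ follow from the concavity of the square root. Also $z=(\rho b)^2\geq\rho^2-\rho$, so \eqref{eq:formula} gives $m\geq\zeta(\rho,K)$.

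Lastly, $1-v_{k+1}=p+\rho(1-v_k^2)\leq p+2\rho(1-v_k)$. Starting from $v_{K+1}=0$, induction on $n$ gives
\[
1-v_{K+1-n}\geq(2\rho)^{-n}-\frac p{2\rho-1}.
\]
Summing over $1\leq n\leq K$ yields $K-m\geq1/(2\rho-1)-\eta(\rho,K)$. \qed

\end{document}
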